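# Simulation Based Bias Correction with a Limited Number of Parameter Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation based bias corrections, such as the iterative bootstrap, simulate a model at a succession of parameter values. We determine how small the bias can be made when only $k$ values may be visited. The corrections considered see the data through an auxiliary estimator and the model through simulations. They may be adaptive and randomized, and may draw any number of samples at each value. We assume that the auxiliary estimator has bias $\mathcal O(n^{-1})$ and smooth cumulants of the usual orders. For a parameter of dimension $p$, with $k$ fixed and $n\to\infty$, the best exponent of $n^{-1}$ in the worst-case bias is
$$\frac{p}{p+1}(p!)^{1/p}\,k^{1+1/p}+\mathcal O\big(k^{1+2/(2p+1)}\big).$$
For a scalar parameter this is asymptotic to $k^2/2$, whereas a bootstrap chain of length $k$ gives $k+1$. The leading term is attained by a randomized correction that uses a bounded number of simulated samples and has the asymptotic variance of the one-step bootstrap. The matching lower bound rests on a signed count of complete mappings of a finite field. We also find the exact exponent when $k\le\max(2,p)$, and when $p=1$ and $k=3$.

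**Keywords:** *Iterative bootstrap; Indirect inference; Bootstrap chain; Minimax bias; Vandermonde determinant; Complete mappings.*

## 1 Introduction

In many complex models, the expensive part of a simulation is the change of parameter. An equilibrium has to be computed or a large matrix factorized, after which further samples are cheap. The natural cost of a bias correction is then the number $k$ of parameter values at which the model is simulated. The one-step bootstrap has $k=1$, and the iterative bootstrap of Kuk (1995) spends one value per iteration.

Guerrier et al. (2019) identify the limit of the iterative bootstrap with a version of indirect inference (Gouriéroux et al., 1993). Under a polynomial form for the leading terms of the bias function, they report a bias of order $n^{-3}$ for this limit, against at best $n^{-2}$ for the one-step bootstrap. Zhang et al. (2022) refine the analysis of the limit under a range of conditions on the bias function. Higher orders are available from the iterated bootstrap (Hall and Martin, 1988), which needs only one resample at each inner level (Chang and Hall, 2015; Koltchinskii and Zhilova, 2021). A single such chain visits $k$ parameter values and has bias $\mathcal O(n^{-k-1})$. We know of no better general rate for $k$ values, and of no lower bound.

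In this paper we show that the best exponent grows faster than linearly in $k$, and we find its leading term. The results concern consistent auxiliary estimators with smooth cumulants, and corrections that use the observed data only through the auxiliary estimator. For a scalar parameter, ten values suffice for a bias of order $n^{-46}$, where the chain gives $n^{-11}$. The optimal orders for one, two and three values are $n^{-2}$, $n^{-3}$ and $n^{-5}$. The lower bound has the same leading term for models that satisfy all the assumptions of Guerrier et al. (2019).

Both bounds are governed by polynomials that vanish on every configuration of at most $k$ distinct points. Such polynomials have been studied in algebra (Lovász, 1994; Haiman, 2001), but we need only an elementary degree bound, which we prove. The estimator combines this bound with the usual parametrix of pseudodifferential calculus and with inverse probability weighting, as in Rhee and Glynn (2015). The lower bound is in the spirit of the degree obstruction to unbiased estimation of Halmos (1946). It uses an operator modelled on Cayley's $\Omega$ process and on the range conditions of John (1938).

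The main difficulty is to show that a certain signed sum over the orderings of $k+1$ steps is not zero. Closely related coefficients arise in work on Alspach's conjecture, where Hicks et al. (2019) evaluate them by computer for up to ten steps. We prove non-vanishing for all $k$, at the price of a lower-order increase in the degree.

Section 2 describes the corrections and the assumption, and Section 3 states the results. Section 4 works out the scalar case with two and three values. The proofs are in Appendices A to D.

## 2 Mathematical Setup

Let $\theta\in\mathbb R^p$, and let $\hat\pi(\theta,n)\in\mathbb R^p$ be the auxiliary estimator computed on a sample of size $n$ from $F_\theta$. A *model* consists of the simulator for $F_\theta$ together with this estimator. We observe $x=\hat\pi(\theta_0,n)$.

For a multi-index $r\neq0$, let $\kappa_r(\theta)$ be the cumulant of order $r$ of $\hat\pi(\theta,n)-\theta$. The cumulants with $|r|=1$ form the bias vector $b(\theta)$. We write $\mathbf e_i$ for the unit vectors, and $\bar\pi(\theta,n)$ for the average of $H$ independent copies of $\hat\pi(\theta,n)$.

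**Definition 1:** *A $k$-point correction receives $x$ and an independent random element $\omega^*$, which holds its seeds and random choices. It selects at most $k$ parameter values in turn, each as a measurable function of $x$, $\omega^*$ and the earlier simulation results. At each value it may compute the auxiliary estimator on any number of simulated samples, of any sizes, with new or reused seeds. It returns a measurable function $\check\theta$ of everything it has seen.*

**Remark A:** *A correction may depend on $n$ and on the family of models under consideration, but it learns which model is in force only from $x$ and the simulations. Analytical corrections and methods that resample the observed data are therefore outside Definition 1.*

The following three known strategies are of this form.

**Strategy 1:** The one-step bootstrap $\hat\theta_B=2x-\bar\pi(x,n)$ is a 1-point correction.

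**Strategy 2:** The iterative bootstrap sets $\tilde\theta^{(0)}=x$ and $\tilde\theta^{(i+1)}=x+\tilde\theta^{(i)}-\bar\pi(\tilde\theta^{(i)},n)$. Its $k$th iterate is a $k$-point correction. So is the output of any other solver for the indirect inference equation that evaluates $\bar\pi$ at most $k$ times.

**Strategy 3:** The bootstrap chain sets $x_0=x$ and $x_{i+1}=\hat\pi(x_i,n)$, with new seeds at each step. It returns
$$\hat\theta_C=\sum_{i=0}^k(-1)^i\binom{k+1}{i+1}x_i .$$

We fix a positive integer $\gamma$, the order of the initial bias. The usual case is $\gamma=1$.

**Assumption 1:** *For all multi-indices $r\ne0$ and $a$ there is a constant $C_{r,a}$ such that, for every model in the family and all $\theta$ and $n$,*
$$|\partial^a\kappa_r(\theta)|\le\begin{cases}C_{r,a}\,n^{-\gamma},&|r|=1,\\ C_{r,a}\,n^{1-|r|},&|r|\ge2.\end{cases}$$

We call such a family *regular*. With $\gamma=1$, these are the orders of the cumulants of a smooth function of sample means (Hall, 1992), required here uniformly and with derivatives.

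Let $e_p(k)$ be the supremum of the numbers $e$ with the following property. Every regular family admits a $k$-point correction such that
$$\mathbb E[\check\theta]-\theta_0=\mathcal O(n^{-e})\qquad\text{and}\qquad \mathbb E\|\check\theta-\theta_0\|=\mathcal O(1),$$
uniformly over the family and over $\theta_0$.

Finally, list the monomials in $p$ variables by increasing degree, and let $0=\ell_1\le\ell_2\le\cdots$ be their degrees. Put
$$d_p(m)=\ell_1+\dots+\ell_m,\qquad w=d_p(k+1)-k,\qquad c_p=\frac p{p+1}(p!)^{1/p}.$$
For $p=1$ we have $w=k(k-1)/2$. In general, $\binom{\ell_m+p-1}{p}<m\le\binom{\ell_m+p}{p}$, which gives
$$(p!\,m)^{1/p}-p\le\ell_m\le(p!\,m)^{1/p},\qquad d_p(m)=c_p\,m^{1+1/p}+\mathcal O(m).\tag{1}$$

## 3 Statistical Properties of $k$-Point Corrections

Under Assumption 1, Strategy 3 has bias $\mathcal O(n^{-\gamma-k})$. Theorem 1 replaces $k$ by $w$ in this exponent. Its proof is given in Appendix A.

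**Theorem 1:** *Fix $p$, $k$ and $H$, with $w\ge1$. There is a $k$-point correction $\check\theta$, using at most $\max(H,2w)$ simulated samples of size $n$, such that, uniformly over any regular family and over $\theta_0$,*
$$\mathbb E[\check\theta]=\theta_0+\mathcal O(n^{-\gamma-w}),\qquad \operatorname{var}(\check\theta)=\Big(1+\frac1H\Big)\operatorname{var}\{\hat\pi(\theta_0,n)\}+o(n^{-1}).$$

With probability tending to one, this correction performs a slightly rescaled one-step bootstrap. Otherwise it visits a random configuration of at most $k$ points near $x$ and returns a reweighted term of a finite difference formula.

Theorem 2 shows that the leading term of the exponent cannot be improved. Its proof is completed in Appendix D.

**Theorem 2:** *Fix $p$ and $\gamma$. For every $k$ there are a regular family, a constant $c>0$ and an integer $\bar e$, with*
$$\bar e\le\gamma+2w+k\qquad\text{and}\qquad \bar e\le c_p\,k^{1+1/p}+\mathcal O\big(k^{1+2/(2p+1)}\big),$$
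*for which the following holds. Every $k$-point correction with $\sup\mathbb E\|\check\theta-\theta_0\|=\mathcal O(1)$ satisfies*
$$\sup\big\|\mathbb E[\check\theta]-\theta_0\big\|\ge c\,n^{-\bar e}$$
*for all large $n$. Both suprema are over the family and over $\theta_0$ in a fixed ball.*

Together with (1), the two theorems give the main result.

**Corollary 1:** *For fixed $p$ and $\gamma$, as $k\to\infty$,*
$$e_p(k)=c_p\,k^{1+1/p}+\mathcal O\big(k^{1+2/(2p+1)}\big).$$
*In particular, $e_1(k)=k^2/2+\mathcal O(k^{5/3})$.*

**Remark B:** *In the family of Theorem 2, the auxiliary estimator is a mean of bounded i.i.d. vectors plus a deterministic term of order $n^{-\gamma}$. For $\gamma=3$ these models satisfy Assumptions 1 to 4 of Guerrier et al. (2019), with $\pi(\theta)=\theta$, $\alpha=1$ and $\mathbf c(n)=0$ in their notation. Those assumptions therefore do not allow a larger leading term.*

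For small $k$ the exponent can be found exactly. The proof is given in Appendix D.

**Theorem 3:** *If $k\le\max(2,p)$, then $e_p(k)=\gamma+k$. Moreover, $e_1(3)=\gamma+4$. In each case the exponent is attained.*

Thus the one-step bootstrap has the best order among 1-point corrections, and the chain has the best order as long as $k\le\max(2,p)$. For a scalar parameter the chain ceases to be optimal at $k=3$.

All our lower bounds come from one algebraic criterion. Given steps $z_1,\dots,z_m\in\mathbb R^p$ and an ordering $\tau\in S_m$, start at the origin and take the steps in the order $\tau$. Let $Y^\tau_j$ be the point at which step $j$ starts, so that
$$Y^\tau_{\tau(i)}=z_{\tau(1)}+\dots+z_{\tau(i-1)}.$$
Call a polynomial $W(Y_1,\dots,Y_m)$ *admissible* if it is homogeneous and vanishes whenever two of the $Y_j$ coincide. With $(z)_1$ denoting the first coordinate of $z$, define
$$F_W(z)=\sum_{\tau\in S_m}W(Y_1^\tau,\dots,Y_m^\tau)\,(z_{\tau(m)})_1 .\tag{2}$$
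Each term vanishes when some $z_j=0$, so every monomial of $F_W$ involves every $z_j$.

**Proposition 1:** *Let $m\ge k+1$, and let $W$ be admissible of degree $D$. Suppose that $F_W$ contains the monomial $z_1^{r_1}\cdots z_m^{r_m}$, and that exactly $\nu$ of the $r_j$ have $|r_j|=1$. Then there is a regular family on which the bias bound of Theorem 2 holds with*
$$\bar e=D+1-m+\gamma\nu .$$

**Proposition 2:** *Let $q$ be an odd prime and $m$ a positive multiple of $q^2$. There is an admissible $W$ with $F_W\ne0$ and*
$$\deg W\le d_p(m)+3q^{-1/p}\,m\,(p!\,m)^{1/p}+2q^2m .$$

These propositions are proved in Appendices B and C.

## 4 A Simple Example

Let $p=1$. Higher-order bias terms are products of derivatives of cumulants, and the bootstrap chain in effect spends one parameter value on each factor. Fewer values often suffice. The quantity $h^{-j}\{b(x+hv)-b(x)\}^j$ involves two values, whatever $j$ is. If $v$ is drawn at random and the result is suitably weighted, its expectation equals $b'(x)^j$ up to any prescribed power of $h$. Appendix A shows that a product can require more than $k$ values only if it carries at least of order $k^2$ derivatives.

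We now apply Proposition 1 with $k=2$ and $k=3$. In (2), the last step always appears to the first power. For the monomials below, only orderings that end with step $m$ therefore contribute.

For $k=2$, take $W=(Y_2-Y_1)^2(Y_3-Y_1)(Y_3-Y_2)$. The two orderings that end with step 3 contribute
$$z_1z_2z_3(z_1+z_2)^2 .$$
The coefficient of $z_1^2z_2^2z_3$ is $2$. With $D=4$, $m=3$ and $\nu=1$, we obtain $e_1(2)\le\gamma+2$.

For $k=3$, take $W=(Y_2-Y_1)\prod_{i<j\le4}(Y_j-Y_i)$. The six orderings that end with step 4 contribute
$$z_1z_2z_3z_4\,(z_1+z_2+z_3)(z_1+z_2+2z_3)\big\{(z_1+z_2)^2-(z_1+z_3)(z_2+z_3)\big\}.$$
The coefficient of $z_1^2z_2^2z_3^3z_4$ is $-6$. With $D=7$, $m=4$ and $\nu=1$, we obtain $e_1(3)\le\gamma+4$.

## 5 Conclusions

Over regular families, the number of parameter values visited limits the order of bias that simulation can reach, however many samples are drawn. The limit has leading term $c_pk^{1+1/p}$, and this term is attained with the asymptotic variance of the one-step bootstrap. Table 1 compares the exponents.

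| $k$ | 1 | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| Bootstrap chain | 2 | 3 | 4 | 5 | 6 | 11 | 21 |
| Attainable, $p=1$ | **2** | **3** | **5** | 7 | 11 | 46 | 191 |
| Attainable, $p=2$ | **2** | **3** | 4 | 5 | 6 | 15 | 51 |

Table 1: *Exponents of $n^{-1}$ in the bias for $\gamma=1$, from Strategy 3 and Theorems 1 and 3. Bold entries are proved to be optimal.*

The results hold for fixed $k$ and $p$ as $n\to\infty$. The constants in Theorem 1 may be very large, and we make no claim about small samples. The exact value of $e_p(k)$ for general $k$ remains open, as does the attainable order for inconsistent auxiliary estimators.

## Appendix A: Proof of Theorem 1

We begin with a finite difference formula in which each term uses few points.

**Lemma 1:** *Let $a_1,\dots,a_j$ be nonzero multi-indices with $\sum_i(|a_i|-1)<w$, let $A=\sum_i|a_i|$, and let $N\ge1$. There are finitely many configurations $v=(v_1,\dots,v_j)\in(\mathbb R^p)^j$, each with at most $k-1$ distinct entries, and real numbers $\beta_v$, such that*
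$$\prod_i\partial^{a_i}f_i(y)=h^{-A}\sum_v\beta_v\prod_i\{f_i(y+hv_i)-f_i(y)\}+\mathcal O\Big(h^N\prod_i\|f_i\|_{C^{N+A}}\Big)$$
*for all smooth $f_i$, all $y$ and all $0<h\le1$.*

*Proof.* Let $\mathcal V$ be the space of polynomials in $v$ of degree less than $N+A$ in which every monomial involves every $v_i$. The Taylor polynomial of $\prod_i\{f_i(y+hv_i)-f_i(y)\}$ lies in $\mathcal V$. Its coefficient of $v_1^{a_1}\cdots v_j^{a_j}$ is $h^A\prod_i\partial^{a_i}f_i(y)/a_i!$.

It suffices to express this coefficient functional on $\mathcal V$ as a combination of evaluations at permitted configurations. By duality, it suffices that the functional vanish on every $U\in\mathcal V$ that vanishes at all permitted configurations. These configurations form a cone, so we may take $U$ homogeneous of degree $A$. We show that $U=0$.

Suppose not, and choose a monomial $v_1^{s_1}\cdots v_j^{s_j}$ of $U$ that maximizes $\sum_i\|s_i\|_2^2$. Identify the variables $v_i$ that have equal exponents $s_i$. Any other monomial with the same image has the same sum of exponents over each class. By strict convexity it has a larger sum of squares, so it does not occur in $U$. Hence $U$ remains nonzero after the identification, and there must be at least $k$ classes.

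The $s_i$ thus include $k$ distinct nonzero multi-indices. It follows that
$$\sum_i(|a_i|-1)=\sum_i(|s_i|-1)\ge\sum_{i=2}^{k+1}(\ell_i-1)=w,$$
a contradiction. ∎

**Step 1: expansions.** Give the symbol $\partial^a\kappa_r$ *order* $|r|$ and *weight* $\max(|r|-1,1)$, and let both add over products. A product of weight $s$ has order at most $2s$. By Assumption 1 it is $\mathcal O(n^{-s})$, together with all its derivatives.

Put $K(\theta,\lambda)=\sum_r\kappa_r(\theta)\lambda^r/r!$, and define $\mu_r$ and $\tilde\mu_r$ by the formal series
$$e^{K}=\sum_r\mu_r\lambda^r/r!,\qquad e^{-K}=\sum_r\tilde\mu_r\lambda^r/r!.$$
Both are combinations of products of cumulants of order $|r|$. The $\mu_r$ are the moments of $\hat\pi-\theta$, so $\mathbb E\|\hat\pi-\theta\|^{2s}=\mathcal O(n^{-s})$. Writing $Pf(\theta)=\mathbb Ef\{\hat\pi(\theta,n)\}$, Taylor's formula gives
$$Pf=\sum_{|r|<2s}\mu_r\,\partial^rf/r!+\mathcal O\big(n^{-s}\|f\|_{C^{2s}}\big).\tag{3}$$

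This recovers the known rate of Strategy 3, whose bias is $(I-P)^kb$. By (3) with $s=k$, each application of $I-P$ gains a factor $n^{-1}$ on the smooth part. The remainders stay $\mathcal O(n^{-\gamma-k})$ because $I-P$ is bounded in the supremum norm.

**Step 2: an approximate inverse of $P$.** Consider the formal operators
$$\mathcal Pf=\sum_r\mu_r\,\partial^rf/r!,\qquad \mathcal Rf=\sum_r\partial^r(\tilde\mu_rf)/r!.$$
Each is the identity plus terms of positive weight, with finitely many terms of each weight. Multiplying the series $e^{K(\theta,\lambda)}$ and $e^{-K(y,\lambda)}$ gives
$$\mathcal P\mathcal Rf(\theta)=\sum_{j\ge0}\frac1{j!}\sum_{r_1,\dots,r_j}\partial_y^{\,r_1+\dots+r_j}\Big[f(y)\prod_{i=1}^j\frac{\kappa_{r_i}(\theta)-\kappa_{r_i}(y)}{r_i!}\Big]_{y=\theta}.$$
A factor of the product vanishes at $y=\theta$ unless it is differentiated. Hence $\mathcal P\mathcal R=I+\mathcal E$, where $\mathcal Ef$ is a combination of terms
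$$\partial^{a_0}f\prod_{i=1}^j\partial^{a_i}\kappa_{r_i},\qquad a_1,\dots,a_j\ne0,\qquad\sum_{i=0}^j|a_i|=\sum_{i=1}^j|r_i|,\tag{4}$$
with $j\ge1$. This form is preserved under composition. Therefore $\mathcal R(I+\mathcal E)^{-1}f$ is a combination of terms
$$\partial^{s_1+\dots+s_l}\Big[\kappa_{s_1}\cdots\kappa_{s_l}\;\partial^{a_0}f\prod_{i=1}^j\partial^{a_i}\kappa_{r_i}\Big],\qquad j,l\ge0,\tag{5}$$
subject to the constraints in (4). In each term, the total number of derivatives equals the order.

Let $\mathcal L$ be the part of $\mathcal R(I+\mathcal E)^{-1}$ of weight less than $w$. By (3), $P\mathcal Lf=f+\mathcal O(n^{-w}\|f\|_{C^{4w}})$. Applying this to each coordinate of $b$ gives
$$\mathbb E[x-\mathcal Lb(x)]=\theta_0+\mathcal O(n^{-\gamma-w}).\tag{6}$$

**Step 3: reduction to $k$ points.** Every term (5) of $\mathcal L$ satisfies
$$\sum_{i\ge0:\,a_i\ne0}(|a_i|-1)\le|a_0|+\sum_{i=1}^j(|a_i|-1)=\sum_{i=1}^j(|r_i|-1)<w.\tag{7}$$
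Put $h=n^{-1/4}$. Replace the outer derivative in (5) by an ordinary finite difference formula with step $h$ and error $\mathcal O(h^{4w})$. At each node $y$ of that formula, apply Lemma 1 with $N=6w$ to the differentiated factors, if there are any. This is allowed by (7), and each resulting product uses $y$ and at most $k-1$ other points.

The outer derivative has order less than $2w$, and every error term carries a norm of $b$. Consequently
$$\mathcal Lb(x)=b(x)+\sum_{i=1}^J\beta_i\,h^{-g_i}M_i(x)+\mathcal O(n^{-\gamma-w}).\tag{8}$$
Here $\beta_i\in\mathbb R^p$ and $1\le g_i\le2w-2$. Each $M_i(x)$ is a product of undifferentiated cumulants of total order $g_i+1$, evaluated at no more than $k$ points of the form $x+hv$. The coefficients and the vectors $v$ depend only on $k$ and $p$.

Write $M_i$ as a polynomial in moments, and estimate each product of moments by using a separate independent sample for each factor. This gives an unbiased estimator $\hat M_i$ based on at most $g_i+1$ samples, with $\mathbb E\hat M_i^2=\mathcal O(n^{-g_i-1})$.

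**Step 4: the correction.** If $J=0$, take $\check\theta=\hat\theta_B$. Otherwise let $\eta=n^{-1/4}$, and select one of the following branches before simulating:
$$\check\theta=\begin{cases}x-\{\bar\pi(x,n)-x\}/(1-\eta)&\text{with probability }1-\eta,\\ x-(J/\eta)\,\beta_ih^{-g_i}\hat M_i&\text{with probability }\eta/J,\quad i=1,\dots,J.\end{cases}$$
Each branch visits at most $k$ values. The bias statement follows from (6) and (8).

We have $\mathbb E\|\bar\pi(x,n)-x\|^2=\mathcal O(n^{-1})$ and $h^{-2g_i}\,\mathbb E\hat M_i^2=\mathcal O(n^{-3/2})$. Hence
$$\mathbb E\|\check\theta-\hat\theta_B\|^2=\mathcal O\big(\eta\,n^{-1}+\eta^{-1}n^{-3/2}\big)=\mathcal O(n^{-5/4}).$$
Let $\Sigma(\theta)=\operatorname{var}\{\hat\pi(\theta,n)\}$. Both $b$ and $\Sigma$ have Lipschitz constants $\mathcal O(n^{-1})$, so
$$\operatorname{var}(\hat\theta_B)=\operatorname{var}\{x-b(x)\}+\mathbb E\Sigma(x)/H=(1+1/H)\,\Sigma(\theta_0)+o(n^{-1}).$$
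The variance statement follows by the Cauchy–Schwarz inequality. ∎

## Appendix B: Proof of Proposition 1

We construct a family indexed by $t$ and a differential operator in $t$. The operator annihilates every $k$-point correction, but it does not annihilate the ideal correction.

**Step 1: the family.** Let $\xi_1,\dots,\xi_n$ be i.i.d. uniform on $[-1,1]^p$. Write $r_j=\mathbf e_{i_j}+s_j$, with $s_j$ a multi-index. Let $\Lambda_j$ be the product of Legendre polynomials of multi-degree $s_j$, scaled so that
$$\mathbb E\big[\Lambda_j(\xi_1)e^{\lambda\cdot\xi_1}\big]=\lambda^{s_j}+\text{terms of higher degree}.$$
Put $Z_0=n^{-1}\sum_l\xi_l$ and
$$Z_j=\begin{cases}\mathbf e_{i_j}\,n^{-1}\sum_l\Lambda_j(\xi_l),&|r_j|\ge2,\\ \mathbf e_{i_j}\,n^{-\gamma},&|r_j|=1.\end{cases}$$
The vector $Z=(Z_0,\dots,Z_m)$ stays in a fixed ball $\mathcal Z$ centred at zero, and $\mathbb E\|Z\|=\mathcal O(n^{-1/2})$.

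Let $N=2\bar e+1$, $\rho=\sqrt p+1$ and $R=1+(N+2)\rho$. Let $\chi$ be smooth, compactly supported and equal to one on $\{\|\theta\|\le R\}$. The model with index $t=(t_{j,a})$ is
$$\hat\pi(\theta,n)=\Psi(\theta)=\theta+Z_0+\sum_{j=1}^mu_j(\theta)Z_j,\qquad u_j(\theta)=\chi(\theta)\sum_{|a|\le D}t_{j,a}\theta^a.\tag{9}$$

We restrict $t$ to a ball $\mathcal T$ about zero, so small that $\sum_ju_jZ_j$ has norm at most $1$ and Lipschitz constant at most $1/2$ for all $Z\in\mathcal Z$. Then $\Psi$ is a diffeomorphism that moves points by at most $\rho$.

The bias is $n^{-\gamma}$ times a linear function of $u(\theta)=(u_1(\theta),\dots,u_m(\theta))$. For $|r|\ge2$, the cumulant $\kappa_r$ is $n^{1-|r|}$ times a polynomial in $u(\theta)$. The family is therefore regular. Given the seeds, all simulation results at $\theta$, for all sample sizes, are functions of $\theta$ and $u(\theta)$.

**Step 2: an operator that annihilates $k$-point corrections.** Expand
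$$W(Y_1-x,\dots,Y_m-x)=\sum_aW_a(x)\,Y_1^{a_1}\cdots Y_m^{a_m},$$
and set
$$\Omega_x=\sum_aW_a(x)\prod_{j=1}^m\frac{\partial}{\partial t_{j,a_j}}.$$
Fix $x$ and $\omega^*$, and let $\phi$ be smooth with compact support inside $\mathcal T$. We claim that
$$\int\check\theta_1(x,\omega^*,t)\,\Omega_x\phi(t)\,dt=0\tag{10}$$
whenever the first coordinate $\check\theta_1$ is integrable in $t$ over $\mathcal T$.

Write $u_j(\theta)=\langle t_j,v(\theta)\rangle$, where $v(\theta)=\chi(\theta)(\theta^a)_{|a|\le D}$. For any $k$ points $\theta^{(1)},\dots,\theta^{(k)}$, let $V$ be the span of the $v(\theta^{(i)})$. Since $m>k$, any $m$ choices among these points include a repetition. By admissibility, the tensor $(W_a(x))_a$ is therefore orthogonal to $V^{\otimes m}$.

Now split each $t_j$ along $V\oplus V^\perp$. Every nonzero term of $\Omega_x$ contains a derivative in a direction of $V^\perp$. Hence $\Omega_x\phi$ integrates to zero over every translate of $(V^\perp)^m$.

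To allow for adaptive choices we use Gaussian conditioning, a standard device (see Wasilkowski and Woźniakowski, 1984). Give $t$ the standard Gaussian density $\varphi$, using (9) for all $t$. Let $\mathcal G$ be generated by $u(\theta^{(1)}),\dots,u(\theta^{(k)})$, where the points are those selected by the correction.

Given the earlier answers, each new answer is a fixed linear function of a Gaussian vector. By induction, conditionally on $\mathcal G$, the space $V$ and the projection of $t$ on $V^m$ are known, and the remainder is standard Gaussian on $(V^\perp)^m$. The vanishing of the integrals above then gives $\mathbb E[\Omega_x\phi/\varphi\mid\mathcal G]=0$. Since $\check\theta_1$ is $\mathcal G$-measurable, (10) follows.

**Step 3: comparison with the ideal correction.** Let $B$ be the supremum of the norm of the bias, and let $A=1+\sup\mathbb E\|\check\theta-\theta_0\|$. Both suprema are over $t\in\mathcal T$ and $\|\theta_0\|\le R$. Let $T_t(x)$ and $\bar T_t(x)$ be the averages of $\check\theta_1$ and $|\check\theta_1|$ over $\omega^*$. The change of variables $x=\Psi(\theta)$ gives
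$$\int_{\|x\|\le R-\rho}\bar T_t(x)\,dx\le(3/2)^p\int_{\|\theta\|\le R}\mathbb E\,\bar T_t\{\Psi(\theta)\}\,d\theta=\mathcal O(A).\tag{11}$$
Let $\phi(x,t)$ be smooth with compact support inside $\{\|x\|<1\}\times\mathcal T$, and put $\psi_t(x)=\Omega_x\phi(x,t)$. By (10), (11) and Fubini's theorem,
$$\iint\psi_t(x)\,T_t(x)\,dx\,dt=0.\tag{12}$$

Let $P_tf=\mathbb E[f\circ\Psi]$ and $Q_t=I-P_t$. The adjoint of $P_t$ is
$$P_t^*f=\mathbb E\big[(f\circ\Psi^{-1})\det \nabla\Psi^{-1}\big].$$
The map $\Psi^{-1}(x)-x$ vanishes at $Z=0$, and its derivatives in $(x,Z)$ are bounded uniformly in $t$. The mean value theorem in $Z$ therefore gives
$$\|Q_t^*f\|_{C^s}\le C_s\,n^{-1/2}\|f\|_{C^{s+1}}.$$
Moreover, $Q_t^*$ enlarges supports by at most $\rho$. Hence $(Q_t^*)^{N+1}\psi_t$ is $\mathcal O(n^{-\bar e-1})$ and is supported in $\{\|x\|\le R-\rho\}$.

Insert the identity
$$\psi_t=\sum_{i=0}^NP_t^*(Q_t^*)^i\psi_t+(Q_t^*)^{N+1}\psi_t$$
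into (12). Let $f_1(\theta)=(\theta)_1$ and $S_t=\sum_{i=0}^NQ_t^if_1$. We have $|P_tT_t-f_1|\le B$ on the ball of radius $R$. Using (11) and integrating by parts in $t$, we obtain
$$\Big|\iint\phi(x,t)\,\Omega_xS_t(x)\,dx\,dt\Big|\le C_\phi\big(B+A\,n^{-\bar e-1}\big).\tag{13}$$

**Step 4: the ideal correction is not annihilated.** For $\|x\|<1$, the value $S_t(x)$ involves only points at which $\chi=1$. With $\chi=1$, the operator $Q_t$ maps polynomials in $(\theta,t,n^{-1})$ to such polynomials divisible by $n^{-1}$. Thus $S_t(x)$ is a polynomial in $(x,t,n^{-1})$, and it agrees with the formal series $P_t^{-1}f_1$ modulo $n^{-N-1}$.

Write $P_t=M\{u(\theta),\partial\}$, with coefficients to the left of the derivatives, where
$$M(u,\lambda)=\mathbb E\exp\Big\{\lambda\cdot\Big(Z_0+\sum_ju_jZ_j\Big)\Big\}.$$
By the choice of the $Z_j$, we have $\partial_{u_j}M(0,\lambda)=L_j(\lambda)M(0,\lambda)$, where
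$$L_j(\lambda)=n^{-w_j}\lambda^{r_j}+\text{terms of higher degree}.$$
Here $w_j=|r_j|-1$ if $|r_j|\ge2$, and $w_j=\gamma$ otherwise. Since $\sum_j|r_j|=D+1$, we have $\sum_jw_j=\bar e$.

At $t=0$, the derivative of $P_t^{-1}$ with respect to $t_{1,a_1},\dots,t_{m,a_m}$ is
$$\sum(-1)^s\,P_0^{-1}P_{I_1}P_0^{-1}\cdots P_{I_s}P_0^{-1}.$$
The sum is over the ordered partitions $(I_1,\dots,I_s)$ of $\{1,\dots,m\}$, and $P_I$ is the derivative of $P_t$ in the variables indexed by $I$.

If a block contains two indices $i$ and $j$, the term depends on $a_i$ and $a_j$ only through $a_i+a_j$. It cancels when summed against $W_a(0)$, because $W$ vanishes on $Y_i=Y_j$. For a singleton, $P_{\{j\}}P_0^{-1}=\theta^{a_j}L_j(\partial)$. Therefore
$$\Omega_0P_t^{-1}f_1\big|_{t=0}=(-1)^m\sum_{\tau\in S_m}\sum_aW_a(0)\,P_0^{-1}\,\theta^{a_{\tau(1)}}L_{\tau(1)}(\partial)\cdots\theta^{a_{\tau(m)}}L_{\tau(m)}(\partial)\,f_1 .$$

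The monomials and $f_1$ have total degree $D+1=\sum_j|r_j|$. So only the lowest term of each $L_j$ contributes, and the result is a constant, which $P_0^{-1}$ leaves unchanged. Repeated use of $\partial^rf(y)=\partial_z^rf(y+z)|_{z=0}$ shows that this constant is
$$(-1)^mn^{-\bar e}\,\partial_{z_1}^{r_1}\cdots\partial_{z_m}^{r_m}\sum_\tau W(Y^\tau)\,(z_1+\dots+z_m)_1\Big|_{z=0}.$$
The factor $W(Y^\tau)$ does not involve $z_{\tau(m)}$, and $r_{\tau(m)}\neq0$. We may therefore replace $(z_1+\dots+z_m)_1$ by $(z_{\tau(m)})_1$. The constant is then $\pm\, n^{-\bar e}\prod_jr_j!$ times the given coefficient of $F_W$, and is not zero.

It follows that
$$\Omega_xS_t(x)=n^{-e'}U(x,t)+\mathcal O(n^{-e'-1})$$
for some $e'\le\bar e$ and some nonzero polynomial $U$. Choose $\phi$ with $\iint\phi\,U\ne0$. If $A=\mathcal O(1)$, then (13) gives $B\ge c\,n^{-\bar e}$ for all large $n$, with $c$ independent of the correction. ∎

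## Appendix C: Proof of Proposition 2

We work in characteristic $q$, where a walk can be confined to a finite set at little cost in degree. Let $m=q^2N$, let $\mathbb K$ be an infinite field of characteristic $q$, and let $\varepsilon$ be an indeterminate. Put $L=(p!\,m)^{1/p}$.

**Step 1: two interpolation sets.** Let $\Gamma$ be one of the additive groups $\mathbb F_q$ and $\mathbb F_q+\varepsilon\mathbb F_q$, and let $g$ be its order. The polynomial $\Pi(X_1)=\prod_{s\in\Gamma}(X_1-s)$ is $\Gamma$-periodic. Take the $N$ multi-indices $a$ with the smallest values of $ga_1+a_2+\dots+a_p$, and put
$$\psi_a(X)=\Pi(X_1)^{a_1}X_2^{a_2}\cdots X_p^{a_p}.$$
These polynomials are linearly independent, so $\det\{\psi_a(y_c)\}$ is a nonzero polynomial in the points $y_1,\dots,y_N$. Choose these points in $\mathbb K^p$ so that the determinant is nonzero for both groups, and so that $(y_N-y_1)_1\ne1$.

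The $gN$ polynomials $X_1^i\psi_a$, with $0\le i<g$, form a basis of the functions on $\bigcup_c(y_c+\Gamma\mathbf e_1)$. Indeed, suppose that $\sum_iX_1^ih_i$ vanishes on this set, with each $h_i$ in the span of the $\psi_a$. The $h_i$ are constant on each coset, and $X_1$ takes $g$ distinct values there. So every $h_i(y_c)$ is zero, and every $h_i$ is zero.

To bound the degrees, round the first exponent of every monomial down to a multiple of $g$. The leading monomials of our basis are $gN$ monomials of smallest rounded degree. The $j$th smallest degree in the basis is therefore at most $\ell_j+g-1$.

Translate the points and the bases so that $y_1=0$. Define
$$[c,i,a]=y_c+(i+\varepsilon a)\mathbf e_1,\qquad 1\le c\le N,\quad 0\le i\le q-1,\quad a\in\mathbb F_q .$$
Let $E$ be the set of these $m$ points. We call $c$ the *block* and $(c,i)$ the *layer* of the point $[c,i,a]$. By (1) and the above, we have three facts.

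1. Every function on $E$ is given by a polynomial over $\mathbb K(\varepsilon)$ of degree at most $L+q^2$.
2. Every $\mathbb K$-valued function on the points $[c,i,0]$ is given by a polynomial over $\mathbb K$ of degree at most $q^{-1/p}L+q$.
3. Let $G(Y_1,\dots,Y_m)$ be the determinant of the basis for $E$ evaluated at $Y_1,\dots,Y_m$. The degrees of the basis elements sum to at most $d_p(m)+q^2m$. Moreover, $G$ takes a value $G_0\neq0$ at the points $[c,i,a]$ listed in lexicographic order.

**Step 2: steps and weights.** Index the $m$ steps by the triples $(c,i,s)$, over the same ranges and in the same order as the points. Each step is given finitely many permitted values. Each value has a weight, which is a polynomial in the starting point of the step.

* If $i\le q-2$ and $s\ne0$, the value is $(1+\varepsilon s)\mathbf e_1$. The weight, taken from fact 2, is one at $[c,i,0]$ and zero at every other point $[c',i',0]$.
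* If $i\le q-2$ and $s=0$, the value is $\mathbf e_1$. The weight, taken from fact 1, is the indicator of $[c,i,0]$ on $E$.
* If $i=q-1$, we call the step a *connector*. Its target is $[c,0,s]$ if $s\ne0$, and $[c+1,0,0]$ if $s=0$, where $N+1$ is read as $1$. For each $a\in\mathbb F_q$, it may take the value that leads from $[c,q-1,a]$ to the target. The weight of this value is the indicator of $[c,q-1,a]$ on $E$.

For the connector $(N,q-1,0)$, we also divide each weight by the first coordinate of the corresponding value. That coordinate is nonzero because $(y_N)_1\ne1$.

At most $2m/q$ steps use fact 1. The product of $G$ and the weights therefore has degree at most
$$d_p(m)+q^2m+\frac{2m}q(L+q^2)+m(q^{-1/p}L+q)\le d_p(m)+3q^{-1/p}mL+2q^2m.\tag{14}$$

Let $\Xi$ be the sum, over all permitted values $z$, of the expression (2) formed with this product. We shall show that $\Xi\ne0$.

This suffices. By multilinearity, $\Xi$ is a linear combination of values $F_W(z)$, where
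$$W=\det(Y_j^{a_i})_{i,j}\prod_jY_j^{b_j}$$
has degree at most the bound in (14). Each such $W$ is admissible and has integer coefficients. If $\Xi\ne0$, one of the $F_W$ is nonzero modulo $q$, and hence nonzero over the reals.

**Step 3: the walks that contribute.** Consider a nonzero term of $\Xi$. The walk starts at $0=[1,0,0]$ and stays in $E$. Indeed, ordinary steps preserve each block, and a connector that starts in $E$ with nonzero weight ends at its target.

Since $G\neq0$, the starting points are distinct. They define a bijection from the steps to $E$, and $G$ equals $G_0$ times the sign of this bijection. The connector $(N,q-1,0)$ returns to the origin, so it must come last. Its normalization cancels the factor $(z_{\tau(m)})_1$.

Thus $\Xi/G_0$ is a signed sum of products of the weights from fact 2, and it belongs to $\mathbb K[\varepsilon]$. At $\varepsilon=0$, each of these weights becomes the indicator of a layer. So the value of $\Xi/G_0$ at $\varepsilon=0$ is the signed count of those contributing walks in which every step $(c,i,s)$ starts in layer $(c,i)$.

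Fix a block $c$. For $i\le q-2$, step $(c,i,s)$ goes from some point $[c,i,\alpha_i(s)]$ to $[c,i+1,\alpha_i(s)+s]$. The starting points are distinct, and so are the end points. Hence $\alpha_i$ and $\alpha_i+\mathrm{id}$ are both permutations of $\mathbb F_q$, with $\alpha_i(0)=0$. In other words, $\alpha_i$ is a *normalized complete mapping*.

Conversely, any choice of $q-1$ normalized complete mappings divides the block into $q$ disjoint strands. The strand from $[c,0,a]$ ends at $[c,q-1,\sigma(a)]$, where $\sigma$ is the composition of the maps $(\alpha_i+\mathrm{id})\circ\alpha_i^{-1}$.

Let $(c,q-1,\zeta(a))$ be the connector attached to the end of this strand, so that $\zeta$ is a permutation of $\mathbb F_q$. The walk enters the block on strand $0$ and follows the strands $\zeta(0),\zeta^2(0),\dots$. It leaves when it meets connector $0$. It covers the block exactly when $\zeta$ is a $q$-cycle. There are $(q-1)!$ such cycles, and all are even.

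The sign contributed by the block is
$$\operatorname{sgn}(\sigma\zeta^{-1})\prod_{i=0}^{q-2}\operatorname{sgn}(\alpha_i)=\prod_{i=0}^{q-2}\operatorname{sgn}(\alpha_i+\mathrm{id}).$$
The choices in different layers and blocks are independent. Hence
$$(\Xi/G_0)\big|_{\varepsilon=0}=\big\{(q-1)!\;S^{\,q-1}\big\}^N,\qquad S=\sum_\alpha\operatorname{sgn}(\alpha+\mathrm{id}),\tag{15}$$
where $\alpha$ runs over the normalized complete mappings.

**Step 4: $S\equiv-1\pmod q$.** Congruences of this kind are known (Bondarenko and Sharapova, 2014), and we include a short proof. The group $\mathbb F_q$ acts on the normalized complete mappings by
$$\alpha\mapsto\alpha(\cdot+s)-\alpha(s).$$
This action preserves $\operatorname{sgn}(\alpha+\mathrm{id})$, because translations are even. Its orbits have size $q$ or $1$, so only the fixed points matter modulo $q$. These are the maps $\alpha(s)=\lambda s$ with $\lambda\ne0,-1$.

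The sign of multiplication by $\mu$ is a character of $\mathbb F_q^\times$. It is nontrivial, since a generator acts as a cycle of even length $q-1$. Its sum over $\mu=\lambda+1\notin\{0,1\}$ is therefore $-1$.

By Wilson's theorem, (15) equals $(-1)^N$ in $\mathbb K$. Hence $\Xi\ne0$. ∎

## Appendix D: Proofs of Theorems 2 and 3

**Proof of Theorem 2.** We apply Proposition 1 to two polynomials, and keep the family that gives the smaller exponent.

First take $m=k+1$ and $W=G^2$, where $G=\det(Y_j^{a_i})$ is formed from the first $m$ monomials. In (2), the terms in which step $m$ is not last vanish to second order at $z_m=0$. The other terms sum to
$$(z_m)_1\sum_{\tau(m)=m}G(Y^\tau)^2 .$$
This sum of squares is not identically zero. Indeed, with one point at the origin, $G$ reduces up to sign to the determinant of $k$ distinct monomials at $k$ free points. The sum also vanishes to second order at $z_j=0$ for each $j\le k$. Hence $F_W$ contains a monomial with $\nu=1$, and Proposition 1 gives
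$$\bar e=2d_p(k+1)-k+\gamma=\gamma+2w+k .$$

Next, by Bertrand's postulate, choose an odd prime $q$ of order $k^{1/(2p+1)}$. Let $m$ be the least multiple of $q^2$ that exceeds $k$, so that $m\le k+q^2$. Take $W$ from Proposition 2, and any monomial of $F_W$. Since $\nu\le m$, Proposition 1 and (1) give
$$\bar e\le\deg W+\gamma m\le c_pk^{1+1/p}+\mathcal O\big(q^{-1/p}k^{1+1/p}+q^2k\big).$$
Both error terms are $\mathcal O(k^{1+2/(2p+1)})$. ∎

**Proof of Theorem 3.** Strategy 3 attains the exponent $\gamma+k$. If $k\le p$, then $w=0$, and Theorem 2 gives $e_p(k)\le\gamma+k$. Section 4 gives $e_1(2)\le\gamma+2$ and $e_1(3)\le\gamma+4$.

It remains to attain $\gamma+4$ when $p=1$ and $k=3$, in which case $w=3$. We repeat Steps 2 to 4 of Appendix A with $4$ in place of $w$, so that $\mathcal L$ contains all terms of weight at most $3$. Only the use of Lemma 1 needs to be checked.

The conclusion of Lemma 1 holds for any term with at most two differentiated factors, because every configuration is then permitted. It also holds when the left side of (7) is less than $3$.

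In any remaining term, the first inequality in (7) is an equality and $\sum_i(r_i-1)=3$. This forces $a_0=0$, and hence $j\ge3$. Since the weight is at most $3$, we must have $j=3$, $l=0$ and $r_1=r_2=r_3=2$. The term is therefore
$$b\;\kappa_2^{(a_1)}\kappa_2^{(a_2)}\kappa_2^{(a_3)},\qquad a_1+a_2+a_3=6 .$$

The three differentiated functions are equal, so in the proof of Lemma 1 we may restrict $\mathcal V$ to symmetric polynomials. A symmetric element of $\mathcal V$ that vanishes whenever two variables coincide is divisible by
$$v_1v_2v_3\prod_{i<j}(v_i-v_j)^2 .$$
This polynomial is homogeneous of degree $9$, so all coefficients of degree $6$ of such an element vanish. The conclusion of Lemma 1 therefore holds for this term too, and the resulting 3-point correction has bias $\mathcal O(n^{-\gamma-4})$. ∎
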